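# Global convergence rates for the Jacobi-Newton method, with and without concavity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider mildly nonlinear systems made of a nonsingular M-matrix, not necessarily symmetric, and a monotone diagonal nonlinearity. For concave nonlinearities, the Jacobi-Newton method is known to converge globally and monotonically. In this case we prove that $n$ iterations started from a lower solution multiply the error by at most $(e^{\Lambda/n}-1)^n$, where $\Lambda$ depends only on the matrix. We then remove concavity and smoothness by projecting the iterates between lower and upper solutions, at the price of one more linear solve per iteration. In exact arithmetic, the safeguarded method converges from any initial guess with a geometric rate that is an absolute constant, although one very close to 1. It remains locally quadratic for smooth problems, and for concave problems it is monotone and needs no more iterations than the unmodified method. Examples show that the order of both bounds is optimal.

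**Keywords:** Mildly nonlinear systems, Jacobi-Newton method, M-matrices, monotone convergence, iteration complexity

**MSC (2010):** 65H10, 65H20, 65M22, 65Y20

## 1 Introduction

Given $b\in\mathbb R^N$, we look for $u\in\mathbb R^N$ such that

$$f(u)+Au\ni b, \tag{1}$$

where $A$ is a real $N\times N$ matrix and $f(u)=(f_i(u_i))_i$ is diagonal and possibly multivalued. A *Z-matrix* is a matrix with nonpositive off-diagonal elements, and an *M-matrix* is an invertible Z-matrix with a nonnegative inverse. The first assumption below is in force throughout. The second is used only where stated.

$(A_1)$ $A$ is a Z-matrix with zero diagonal. There is a positive diagonal matrix $D$ such that $L=D+A$ is an M-matrix and $f_i(t)=D_{ii}t+\beta_i(t)$, where each $\beta_i$ is a maximal monotone graph in $\mathbb R$.

$(A_2)$ Each $f_i$ is concave, in the sense that $g_i=f_i^{-1}$ is convex.

By $(A_1)$, each $g_i$ is a nondecreasing function on $\mathbb R$ with Lipschitz constant at most $1/D_{ii}$. We write $g_i'$ for its left derivative where this exists, and set $g_i'=0$ elsewhere.

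Inequalities, products, quotients, $\min$, $\max$ and $|\cdot|$ act on vectors componentwise, and $y^\pm=\max(\pm y,0)$. For $v>0$ we put $\|y\|_v=\max_i|y_i|/v_i$.

Systems of this kind result from implicit monotone discretizations of porous medium, Stefan and obstacle problems, and of transport with adsorption. Convection makes $L$ nonsymmetric. Two-phase Stefan graphs and S-shaped retention curves violate $(A_2)$.

Problem (1) is equivalent to $u=T(u)$, where $T(z)=g(b-Az)$ is the nonlinear Jacobi map. We call $z$ a *lower solution* if $z\le T(z)$, and an *upper solution* if $z\ge T(z)$. The Jacobi-Newton method is the iteration $z_{n+1}=\mathcal N(z_n)$, with

$$\mathcal N(z)=z+\big(I+P(z)A\big)^{-1}\big(T(z)-z\big),\qquad P(z)=\operatorname{diag}g'(b-Az). \tag{2}$$

Brenner [3] deduced from the Monotone Newton Theorem [12] that, for smooth concave $f$, this method converges from any initial guess, monotonically after the first step. His experiments show iteration counts that hardly depend on the stiffness of $f$, but his theorem gives no rate. See [2] for Schwarz preconditioning. Without concavity, nonlinearly preconditioned Newton iterations can cycle [11].

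Let us review the other available guarantees. Accelerated monotone iterations [13], nested Newton methods [4] and L-schemes (see [9]) converge for classes of nonconcave problems. We know of no rate for them that is uniform in both the matrix and the nonlinearity. For the obstacle problem, Newton's method terminates in $O(N)$ steps [1].

More is known when $L$ is symmetric. Vladu [17] solves the obstacle problem with $\tilde O(N^{1/3})$ linear systems. Chen, Peng and Wang [5] solve it for graph Laplacians in nearly linear time, using combinatorial preconditioners. Liu, Sidford and Tu [10] need only polylogarithmically many linear systems for the particular equation $Lu=1/u$, and note that their argument does not cover the obstacle problem. These problems are instances of (1) when $L$ is nonsingular.

We strengthen the convergence theorem of [3] in two ways.

First, assume $(A_2)$ and leave the method unchanged. If $z_0$ is a lower solution, and $v>0$ satisfies $Lv\ge0$, then (Theorem 2.1)

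$$\|u_s-z_n\|_v\le\big(e^{\Lambda/n}-1\big)^n\|u_s-z_0\|_v,\qquad \Lambda=N+\log\frac{\det D}{\det L}, \tag{3}$$

where $u_s$ is the solution. This bound is global and superlinear, and it does not involve $\beta$. Its dependence on $N$ cannot be avoided.

Second, assume only $(A_1)$. We add to each iteration one linear solve and a projection onto a box. For any $z_0$ and any positive vector $m_0\ge|A(T(z_0)-z_0)|$, we obtain (Theorem 2.3)

$$|z_n-u_s|\le 3q^n\,L^{-1}m_0,\qquad n\ge1, \tag{4}$$

with an absolute constant $q<1$. To our knowledge, no published method has a geometric rate per linear solve that is uniform over all systems satisfying $(A_1)$. We count exact linear solves, and our value of $q$ is so close to 1 that (4) should be read as a complexity result.

Several ingredients are borrowed. The balance between changes of slope and decay of the residual in scalar Newton iterations goes back to Radzik [14]. Determinant potentials, and bounds of the shape (3), appear in the analysis of quasi-Newton methods by Rodomanov and Nesterov [16]. Our enclosures use inexact proximal steps [15] and a standard convexity inequality for Markov generators.

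Section 2 contains the proofs of (3) and (4). Section 3 gives the corresponding lower bounds.

## 2 Convergence analysis

We begin with some standard material. Let $B=-D^{-1}A\ge0$, so that $I-B=D^{-1}L$.

**Lemma 2.1 ([7])** *The principal submatrices of an M-matrix are M-matrices and have positive determinants. If $M_1$ is an M-matrix and $M_2\ge M_1$ is a Z-matrix, then $M_2$ is an M-matrix, $M_2^{-1}\le M_1^{-1}$ and $\det M_2\ge\det M_1$.*

In particular, $I+P(z)A\ge I-B$ is an M-matrix, and (2) is well defined.

**Proposition 2.1 (Existence and comparison)** *Problem (1) has a unique solution $u_s$. Lower solutions lie below $u_s$, and upper solutions lie above it. The maximum of two lower solutions is a lower solution.*

*Proof:* The map $T$ is order preserving, which gives the last assertion. Moreover, $|T(x)-T(y)|\le B|x-y|$. For $v=L^{-1}\mathbf 1$ we have $Bv<v$, so $T$ is a contraction for $\|\cdot\|_v$. The iterates of $T$ increase to $u_s$ from a lower solution, and decrease to $u_s$ from an upper solution. □

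Parts (a) and (b) of the next proposition are the argument of [3, 12]. Part (c) is the analogue of a lemma of [6].

**Proposition 2.2** *Assume $(A_2)$.*

*(a) $\mathcal N(z)$ is a lower solution for every $z$.*

*(b) If $z$ is a lower solution, then $z\le\mathcal N(z)\le u_s$.*

*(c) If $x\le z$ and $z$ is a lower solution, then $\mathcal N(x)\le\mathcal N(z)$.*

*Proof:* Let $y=\mathcal N(z)$. By convexity, $y=T(z)-P(z)A(y-z)\le T(y)$, which is (a). Part (b) follows from (2) and (a). In case (c), we have $P(z)\ge P(x)$ and $y\ge z$, so

$$y\ge T(x)-P(x)A(z-x)-P(x)A(y-z).$$

Thus $(I+P(x)A)(y-x)\ge T(x)-x$, and therefore $y\ge\mathcal N(x)$. □

**Remark 2.1** In [3], the $f_i$ are concave bijections of $\mathbb R_{\ge0}$, smooth away from zero, and $f'(u)+A$ is an M-matrix for all $u>0$. Suppose that such a problem has a solution $u_s$, and let $R\ge u_s$ be positive. Extend $g$ to negative arguments as in [3], and replace $f_i$ beyond $R_i$ by its tangent. Then $(A_1)$ and $(A_2)$ hold with $D=f'(R)$. Neither $u_s$ nor the iterates (2) started from a lower solution below $u_s$ are affected.

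Solvability does have to be assumed here. The data $N=2$, $A_{12}=A_{21}=-1$, $f_i(t)=t+1-e^{-t}$ and $b=(2,2)$ meet the hypotheses of [3], but adding the two equations shows that there is no solution.

### 2.1 Rate of the unmodified method

**Theorem 2.1 (Global superlinear rate)** *Assume $(A_1)$ and $(A_2)$. Let $v>0$ satisfy $Lv\ge0$, let $z_0$ be a lower solution, and let $z_{n+1}=\mathcal N(z_n)$. Then, with $\Lambda$ as in (3),*

$$\|u_s-z_n\|_v\le\big(e^{\Lambda/n}-1\big)^n\,\|z_1-z_0\|_v,\qquad n\ge1. \tag{5}$$

Since $z_0\le z_1\le u_s$, this implies (3). For an arbitrary initial guess, the theorem applies after one step.

*Proof:* Fix $n$. For $k<n$ set $Q_k=DP(z_k)$ and $d_k=z_{k+1}-z_k$. Set also $Q_n=I$ and $d_n=u_s-z_n$. By Proposition 2.2, we have $d_k\ge0$ and $0\le Q_0\le\dots\le Q_n=I$. Put $J_k=I-Q_kB$ and $\Delta_k=Q_{k+1}-Q_k$. We claim that

$$J_{k+1}d_{k+1}\le\Delta_kBd_k,\qquad 0\le k<n. \tag{6}$$

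Recall that $z_{k+1}=T(z_k)+Q_kBd_k$. If $k+1<n$, convexity gives

$$J_{k+1}d_{k+1}=T(z_{k+1})-T(z_k)-Q_kBd_k\le(Q_{k+1}-Q_k)Bd_k.$$

If $k+1=n$, the Lipschitz bound on $g$ gives

$$d_n=T(u_s)-T(z_k)-Q_kBd_k\le B(d_n+d_k)-Q_kBd_k.$$

This proves (6).

Let $J=J_{k+1}$. It is an M-matrix, and $Jv\ge0$ because $Bv\le v$. Denote the $j$-th unit vector by $\mathbf e_j$. The vector $y=(J^{-1})_{jj}\,v/v_j-J^{-1}\mathbf e_j$ satisfies $y_j=0$ and $(Jy)_i\ge0$ for $i\ne j$. The submatrix of $J$ without row and column $j$ is an M-matrix, so $y\ge0$. In other words,

$$(J^{-1})_{ij}\le(J^{-1})_{jj}\,v_i/v_j.$$

Together with (6) and $Bd_k\le\|d_k\|_v\,v$, this yields

$$\|d_{k+1}\|_v\le\tau_k\|d_k\|_v,\qquad\tau_k=\operatorname{tr}\big(\Delta_kJ_{k+1}^{-1}\big). \tag{7}$$

We now bound the product of the $\tau_k$. Expand $\det(J_{k+1}+\Delta_k)$ in the diagonal entries of $\Delta_k$. The coefficients are principal minors of $J_{k+1}$, hence positive. Keeping only the terms of degree zero and one, we find

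$$(1+\tau_k)\det J_{k+1}\le\det(J_{k+1}+\Delta_k).$$

Since $Q_k\le I$, we also have $J_{k+1}+\Delta_k\le(I+\Delta_k)J_k$. Lemma 2.1 then gives

$$1+\tau_k\le e^{\operatorname{tr}\Delta_k}\,\frac{\det J_k}{\det J_{k+1}}.$$

Here $\sum_k\operatorname{tr}\Delta_k\le N$, $\det J_0\le1$ and $\det J_n=\det L/\det D$. Hence $\prod_{k<n}(1+\tau_k)\le e^\Lambda$. Finally, convexity of $t\mapsto\log(1+e^t)$ implies

$$1+\Big(\prod_{k<n}\tau_k\Big)^{1/n}\le\Big(\prod_{k<n}(1+\tau_k)\Big)^{1/n}\le e^{\Lambda/n},$$

the case where some $\tau_k$ vanishes being trivial. With (7), this proves (5). □

**Remark 2.2** For $n\ge\Lambda$, the factor in (5) is at most $(2\Lambda/n)^n$. The error is therefore reduced by a factor $\varepsilon\in(0,1)$ within

$$O\Big(\Lambda+\frac{\log(1/\varepsilon)}{\log\big(2+\log(1/\varepsilon)/\Lambda\big)}\Big)$$

iterations. Suppose that $L$ is a positive multiple of the $(2d+1)$-point Dirichlet Laplacian on a uniform grid. In the matrix-tree theorem, count only the forests in which every node points to one of its $d$ forward neighbours. This gives $\det L\ge2^{-N}\det D$. Thus $\Lambda\le(1+\log2)N$, whatever the time step and the concave nonlinearity.

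**Remark 2.3** The right-preconditioned method of [3] is Newton's method for $\xi+Ag(\xi)=b$. Given its iterates $\xi_n$, put $z_{n+1}=g(\xi_n)+g'(\xi_n)(\xi_{n+1}-\xi_n)$. For $n\ge1$ we have $\xi_n=b-Az_n$ and $z_{n+1}=\mathcal N(z_n)$. Under $(A_2)$, moreover, $z_n\le g(\xi_n)\le u_s$. So Theorem 2.1 also bounds the error of $g(\xi_n)$, with the index shifted by one.

### 2.2 Monotone enclosures without concavity

In this subsection only $(A_1)$ is assumed. Let $z_0\in\mathbb R^N$, and fix

$$x_0=T(z_0),\qquad m_0>0\ \text{ with }\ m_0\ge|A(x_0-z_0)|,\qquad\eta=L^{-1}m_0. \tag{8}$$

The initial enclosure is given by $\underline u_0=x_0-\eta$ and $\overline u_0=x_0+\eta$.

We first replace $\beta$ by an everywhere finite function. The vector $\ell=b-Az_0-Dx_0$ belongs to $\beta(x_0)$. Choose a selection $\hat\beta$ of $\beta$ with $\hat\beta(x_0)=\ell$. Extend $\hat\beta_i$ by $-\infty$ to the left of its domain and by $+\infty$ to the right. With $\omega=2m_0+|L|\eta$, let $\tilde\beta_i(t)$ be the projection of $\hat\beta_i(t)$ onto $[\ell_i-\omega_i,\ell_i+\omega_i]$. Each $\tilde\beta_i:\mathbb R\to\mathbb R$ is nondecreasing. Define

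$$F(y)=\tilde\beta(y)+Ly-b.$$

Then $F(x_0)=A(x_0-z_0)$, and consequently $F(\underline u_0)\le0\le F(\overline u_0)$.

The following property will be used repeatedly. If $\Phi$ is the sum of a diagonal mapping and a Z-matrix, then

$$y\le y'\ \text{ and }\ y_i=y_i'\quad\Longrightarrow\quad\Phi_i(y)\ge\Phi_i(y'). \tag{9}$$

In particular, $\Phi(\min(y,y'))\ge\min(\Phi(y),\Phi(y'))$ and $\Phi(\max(y,y'))\le\max(\Phi(y),\Phi(y'))$.

**Lemma 2.2** *If $F(y)\le0\le F(y')$, then $y\le y'$. If, in addition, $y\ge\underline u_0$ and $y'\le\overline u_0$, then $y$ is a lower solution and $y'$ is an upper solution.*

*Proof:* Let $z=(y-y')^+$. If $z_i>0$, then $(Lz)_i\le(L(y-y'))_i\le F_i(y)-F_i(y')\le0$. If $z_i=0$, then $(Lz)_i\le0$ as well. Hence $z=0$.

For $y\in[\underline u_0,\overline u_0]$ we have $|b-Ly-\ell|<\omega$. So $F(y)\le0$ implies $\tilde\beta(y)<\ell+\omega$, and thus $\hat\beta(y)\le\tilde\beta(y)\le b-Ly$. If $\hat\beta_i(y_i)$ is finite, then $y_i=g_i(\hat\beta_i(y_i)+D_{ii}y_i)\le T_i(y)$. Otherwise $y_i$ lies to the left of the range of $g_i$, and again $y_i\le T_i(y)$. The argument for $y'$ is symmetric. □

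Since $L$ need not be symmetric, we cannot rely on an energy functional. We measure progress with the vector-valued pairing

$$\langle y,y'\rangle=L^{-1}(yy'/\eta)\in\mathbb R^N.$$

It is bilinear, and it is order preserving as a function of the product $yy'$. The second part of the next lemma takes the place of symmetry of $L$.

**Lemma 2.3** *For every $y$,*

$$\langle y,Ly\rangle\ge y^2/(2\eta). \tag{10}$$

*Let $M-L$ be a nonnegative diagonal matrix, let $\mu,\chi\ge0$, and let $H=M^{-1}\mu$. If $M^{-1}\chi\le cH$ for a number $c>0$, then*

$$\langle H,\chi\rangle\le4c\,\langle H,\mu\rangle. \tag{11}$$

*Proof:* With $\zeta=y/\eta$, we have

$$2\zeta_i(Ly)_i-\big(L(\eta\zeta^2)\big)_i=\zeta_i^2(L\eta)_i-\sum_{j\ne i}L_{ij}\eta_j(\zeta_i-\zeta_j)^2\ge0.$$

Applying $L^{-1}$ gives (10). Now take $y=2cH-M^{-1}\chi$, so that $cH\le y\le2cH$. By (10),

$$0\le\langle y,My\rangle=2c\langle y,\mu\rangle-\langle y,\chi\rangle\le4c^2\langle H,\mu\rangle-c\langle H,\chi\rangle.\qquad\square$$

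A *state* is a tuple $(\underline u,\overline u,x,h,m)$ with $h,m>0$ and

$$F(\underline u)\le0\le F(\overline u),\qquad x-h\le\underline u,\qquad\overline u\le x+h,\qquad|F(x)|\le m. \tag{12}$$

Thus $h$ is a radius for the enclosure around $x$, and $m$ bounds the residual at $x$. The initial state is $(\underline u_0,\overline u_0,x_0,\eta,m_0)$.

We now construct a *stage*, which maps a state to a new state with $\langle h,m\rangle$ at least halved. Fix

$$\theta=1/100,\qquad\delta=1/4000,\qquad K=10^7.$$

Given a state, put

$$\mu=\delta m,\qquad M=L+\operatorname{diag}(\mu/h),\qquad H=M^{-1}\mu>0,\qquad G(y)=F(y)+\frac\mu h(y-x).$$

Note that $G(y)=\tilde\beta(y)+My-\tilde b$ with $\tilde b=b+\mu x/h$, and that $G(x)=F(x)$. The first part of the stage solves the proximal problem $G(y)=0$ to a fixed relative accuracy, by continuation along chords of $\tilde\beta$.

**Proposition 2.3 (Chord continuation)** *With $2K+1$ further linear solves, one can compute $y$ and $\sigma$ such that*

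$$G(y-\sigma)\le0\le G(y+\sigma),\qquad0<\sigma\le\theta H,\qquad M\sigma\ge0. \tag{13}$$

*Proof:* Let $s=H/(\delta K)$, so that $Ms=m/K$. For $0\le j<K$ put $\epsilon_j=1$ and $r_j=F(x)^-/K$. For $K\le j<2K$ put $\epsilon_j=-1$ and $r_j=F(x)^+/K$. Starting from $y_0=x$, $\lambda_0=\tilde\beta(x)$ and $a_0=0$, compute

$$w_j=\frac{\big(\epsilon_j(\tilde\beta(y_j+\epsilon_js)-\lambda_j)\big)^+}{s},\qquad(M+\operatorname{diag}w_j)\,d_j=r_j,$$

$$y_{j+1}=y_j+\epsilon_jd_j,\qquad\lambda_{j+1}=\lambda_j+\epsilon_jw_jd_j,\qquad a_{j+1}=a_j+w_jd_j.$$

By Lemma 2.1, $0\le d_j\le M^{-1}r_j\le s$. Denote the final values by $y,\lambda,a$. The vector $\lambda_j+My_j-\tilde b$ starts at $F(x)$ and changes by $\epsilon_jr_j$ at step $j$. Also, $M^{-1}(w_jd_j)=M^{-1}r_j-d_j$. Therefore

$$\lambda+My=\tilde b,\qquad M^{-1}a\le M^{-1}|F(x)|\le Ks. \tag{14}$$

Fix a component and omit its index. We claim that, for all $j$ and all $\xi\in\mathbb R$,

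$$\big(\tilde\beta(\xi)-\lambda_j\big)^+\Big(e^{(y_j-\xi)/s-1}-1\Big)\le a_j. \tag{15}$$

For $j=0$, the first factor can be positive only if $\xi>y_0$, and then the second factor is negative. To pass from $j$ to $j+1$, we may assume that $\xi<y_{j+1}-s$ and $\tilde\beta(\xi)>\lambda_{j+1}$, since otherwise the left-hand side is nonpositive. Let $t=d_j/s\in[0,1]$.

Suppose that $\epsilon_j=1$. Then $\xi<y_j$, so $\alpha=\tilde\beta(\xi)-\lambda_j$ satisfies $0<\alpha\le w_js$. Hence $w_jd_j\ge t\alpha$. With $E=e^{(y_j-\xi)/s-1}$, the left-hand side of (15) at step $j+1$ is at most

$$(1-t)\alpha(Ee^t-1)\le\alpha(E-1)+t\alpha\le a_j+w_jd_j,$$

where we used $(1-t)e^t\le1$.

Suppose that $\epsilon_j=-1$. If $w_j>0$, then $\lambda_{j+1}\ge\tilde\beta(y_j-s)\ge\tilde\beta(\xi)$, which has been excluded. So $w_j=0$, $\lambda_{j+1}=\lambda_j$ and $y_{j+1}\le y_j$, and the left-hand side of (15) does not increase. This proves the claim.

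The induction did not use the order of the signs $\epsilon_j$. It therefore applies also to $-y_j$, $-\lambda_j$ and the function $\xi\mapsto-\tilde\beta(-\xi)$. Since $e^{17}-1>K$, the two versions of (15) give

$$\tilde\beta(y-18s)\le\lambda+a/K,\qquad\tilde\beta(y+18s)\ge\lambda-a/K.$$

Set $\sigma=18s+M^{-1}a/K$. Then $M\sigma\ge a/K\ge0$, and (14) gives $18s\le\sigma\le19s\le\theta H$. Finally, $G(y\pm\sigma)=\tilde\beta(y\pm\sigma)-\lambda\pm M\sigma$ has the required sign. □

To complete the stage, write

$$\underline y=y-\sigma,\qquad\overline y=y+\sigma,\qquad\underline\rho=-G(\underline y)\ge0,\qquad\overline\rho=G(\overline y)\ge0,$$

and solve two more systems:

$$\big(M+\operatorname{diag}(\underline\rho/H)\big)\underline e=\mu,\qquad\big(M+\operatorname{diag}(\overline\rho/H)\big)\overline e=\mu. \tag{16}$$

By Lemma 2.1, $0<\underline e,\overline e\le H$. Put

$$\varphi=\min(2\sigma,\ \overline e-\theta H),\qquad\psi=\min(2\sigma,\ \underline e-\theta H,\ 2\sigma+\theta H-\overline e),$$

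$$\underline p=\underline y+\varphi^+,\qquad\overline p=\overline y-\psi^+.$$

The output of the stage is

$$\begin{gathered}\underline u'=\max(\underline u,\ \underline y-\underline e),\qquad\overline u'=\min(\overline u,\ \overline y+\overline e),\qquad x'=\max\big(\underline p,\min(x,\overline p)\big),\\ h'=2\theta H+\max(\underline e,\overline e),\qquad m'=|F(x')|+\mu.\end{gathered} \tag{17}$$

The construction rests on a dichotomy. At components where both $\underline e$ and $\overline e$ are small, the new radius is small. At the other components $\underline p$ and $\overline p$ coincide, and this forces the new residual to be small on average.

**Proposition 2.4 (Contraction)** *The tuple (17) is a state, and*

$$\langle h',m'\rangle\le\tfrac12\langle h,m\rangle,\qquad(\overline u'-\underline u')^2\le\tfrac12\,\eta\,\langle h,m\rangle. \tag{18}$$

*Proof:* **Step 1: (17) is a state.** Each of $\varphi$, $\psi$ and $\varphi+\psi$ is at most $2\sigma$. Hence $\varphi^++\psi^+\le2\sigma$, and

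$$\underline y\le\underline p\le x'\le\overline p\le\overline y. \tag{19}$$

Since $\overline y-\underline y\le2\theta H$, it follows that $x'-h'\le\underline u'$ and $\overline u'\le x'+h'$.

If $\overline u_i'=\overline u_i$, then $F_i(\overline u')\ge F_i(\overline u)\ge0$ by (9). Otherwise $\overline u_i'=(\overline y+\overline e)_i<x_i+h_i$, and (9) and (16) give

$$F_i(\overline u')\ge F_i(\overline y+\overline e)\ge G_i(\overline y+\overline e)-\mu_i\ge(\overline\rho+M\overline e-\mu)_i=\overline\rho_i\Big(1-\frac{\overline e_i}{H_i}\Big)\ge0.$$

Symmetrically, $F(\underline u')\le0$, so (12) holds.

By Lemma 2.2, $\underline u\le\underline u'\le\overline u'\le\overline u$. The vector $\underline u'$ is thus within $h$ of $x$ and within $h'$ of $x'$, whence

$$|x'-x|\le h+h'. \tag{20}$$

**Step 2: the residuals at $\underline p$ and $\overline p$.** Let $\nu=G(\underline p)^++G(\overline p)^-$. We show that

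$$M^{-1}\nu\le(2/\theta+3)H=203H. \tag{21}$$

Set $\overline\gamma=\overline\rho\,\overline e/H=\mu-M\overline e$ and $\underline\gamma=\underline\rho\,\underline e/H=\mu-M\underline e$. These vectors are nonnegative, with $M^{-1}\overline\gamma=H-\overline e$ and $M^{-1}\underline\gamma=H-\underline e$.

If $\varphi_i\le0$, then $G_i(\underline p)\le G_i(\underline y)\le0$ by (9). If $\varphi_i>0$, then $\overline e_i>\theta H_i$, so $\overline\rho_i\le\overline\gamma_i/\theta$. Using $\underline p\le\overline y$, $M\sigma\ge0$ and (9), we get in this case

$$G_i(\underline p)\le\overline\rho_i+\big(M(\varphi^+-2\sigma)\big)_i\le\overline\gamma_i/\theta+(M\varphi)_i.$$

Likewise, $G_i(\overline p)\ge G_i(\overline y)\ge0$ if $\psi_i\le0$. If $\psi_i>0$, then $\underline e_i>\theta H_i$ and

$$G_i(\overline p)\ge-\underline\rho_i+\big(M(2\sigma-\psi^+)\big)_i\ge-\underline\gamma_i/\theta-(M\psi)_i.$$

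Therefore

$$\nu\le(\overline\gamma+\underline\gamma)/\theta+(M\varphi)^++(M\psi)^+.$$

Applying (9) to the minima that define $\varphi$ and $\psi$, we obtain $M\varphi\ge-\overline\gamma$ and $M\psi\ge-\underline\gamma-\mu$. Consequently,

$$M^{-1}(M\varphi)^+=\varphi+M^{-1}(M\varphi)^-\le\overline e+(H-\overline e)=H,$$

$$M^{-1}(M\psi)^+=\psi+M^{-1}(M\psi)^-\le\underline e+(H-\underline e)+H=2H.$$

This proves (21).

**Step 3: the residual at $x'$.** The map $z\mapsto M^{-1}G(z)=z+M^{-1}(\tilde\beta(z)-\tilde b)$ is order preserving. Let $z=\min(x,\overline p)$. Then $z\le x$, and $G(z)^-\le G(x)^-+G(\overline p)^-$ by (9). Hence

$$M^{-1}|G(z)|=M^{-1}\big(G(z)+2G(z)^-\big)\le M^{-1}\big(|G(x)|+2G(\overline p)^-\big).$$

In the same way, $x'\ge z$ and $G(x')^+\le G(z)^++G(\underline p)^+$, so

$$M^{-1}|G(x')|=M^{-1}\big(2G(x')^+-G(x')\big)\le M^{-1}\big(|G(z)|+2G(\underline p)^+\big).$$

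Since $|G(x)|\le m=\mu/\delta$, we conclude that

$$M^{-1}|G(x')|\le M^{-1}(m+2\nu)\le4406H. \tag{22}$$

**Step 4: the dichotomy.** If $\max(\underline e_i,\overline e_i)<3\theta H_i$, then $h_i'\le5\theta H_i$.

Otherwise $\underline p_i=\overline p_i$. Indeed, if $\overline e_i\ge3\theta H_i$, then $\varphi_i=2\sigma_i$ and $\psi_i\le0$. If $\underline e_i\ge3\theta H_i$, then $\psi_i=2\sigma_i-(\overline e_i-\theta H_i)^+$, so that $\psi_i^+=2\sigma_i-\varphi_i^+$. At such a component, (19) and (9) give $G_i(\overline p)\le G_i(x')\le G_i(\underline p)$, and thus $|G_i(x')|\le\nu_i$.

As $h'\le(1+2\theta)H$, in both cases

$$h'|G(x')|\le H\chi,\qquad\text{where }\chi=5\theta|G(x')|+\nu.$$

By (21) and (22), $M^{-1}\chi\le424H$. With $S=\langle H,\mu\rangle$, inequality (11) now gives

$$\langle h',|G(x')|\rangle\le1696\,S. \tag{23}$$

**Step 5: conclusion.** Let $S'=\langle H,\mu H/h\rangle\ge0$. Since $\mu=LH+\mu H/h$, inequality (10) gives $S\ge S'+H^2/(2\eta)$. On the other hand, $2H\le h+H^2/h$ gives $2S\le\delta\langle h,m\rangle+S'$. Hence

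$$S'\le S\le\delta\langle h,m\rangle,\qquad H^2\le2\delta\,\eta\,\langle h,m\rangle. \tag{24}$$

By (20), $m'\le|G(x')|+2\mu+\mu h'/h$. Using $h'\le1.02H$, (23) and (24), we obtain

$$\langle h',m'\rangle\le1696S+2.04S+1.02^2S'\le1700\,\delta\,\langle h,m\rangle\le\tfrac12\langle h,m\rangle.$$

The second bound in (18) follows from $0\le\overline u'-\underline u'\le2h'\le2.04H$ and (24). □

A stage uses $C=2K+4$ linear solves and at most $C$ evaluations of $\tilde\beta$. Every matrix involved is the sum of $L$ and a nonnegative diagonal matrix.

**Theorem 2.2 (Monotone enclosures)** *Assume $(A_1)$. Let $z_0$ be arbitrary and let $\eta$ be given by (8). The vectors $\underline u_k$ and $\overline u_k$ obtained after $k$ stages are lower and upper solutions of (1), and for all $k\ge0$,*

$$\underline u_k\le\underline u_{k+1}\le u_s\le\overline u_{k+1}\le\overline u_k,\qquad\overline u_k-\underline u_k\le2^{1-k/2}\,\eta.$$

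*Proof:* All assertions except the last bound follow from (17), Proposition 2.4, Lemma 2.2 and Proposition 2.1. In the initial state, $\overline u_0-\underline u_0=2\eta$ and $\langle h_0,m_0\rangle=L^{-1}m_0=\eta$. By (18), $\langle h_k,m_k\rangle\le2^{-k}\eta$, and hence $(\overline u_{k+1}-\underline u_{k+1})^2\le2^{-k-1}\eta^2$. □

### 2.3 Convergence of the safeguarded method

After the initialization (8), we carry out one linear solve of the enclosure process together with each Jacobi-Newton step, and we project onto the latest available enclosure:

$$z_n=\max\big(\underline u_k,\min(\mathcal N(z_{n-1}),\overline u_k)\big),\qquad k=\lfloor n/C\rfloor,\quad n\ge1. \tag{25}$$

Each iteration therefore costs two linear solves.

**Theorem 2.3 (Uniform global rate)** *Assume $(A_1)$, let $z_0$ be arbitrary, and let $q=2^{-1/(2C)}$ with $C=2\cdot10^7+4$. The iterates (25) have the following properties.*

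*(i) $|z_n-u_s|\le3q^n\eta$ for all $n\ge1$, with $\eta$ given by (8).*

*(ii) If each $g_i$ has a Lipschitz derivative near $(b-Au_s)_i$, then the convergence is Q-quadratic.*

*(iii) If $(A_2)$ holds, then $z_n$ is a lower solution for all $n\ge1$, and*

$$\mathcal N^n(z_0)\le z_n\le z_{n+1}\le u_s.$$

*In this case (3) also remains valid when $z_0$ is a lower solution.*

*Proof:* Both $z_n$ and $u_s$ lie in $[\underline u_k,\overline u_k]$, and $k>n/C-1$. Theorem 2.2 gives $|z_n-u_s|\le2\sqrt2\,q^n\eta$, which proves (i).

Projection onto a box containing $u_s$ does not increase any component of the error. Moreover,

$$\big(I+P(z)A\big)\big(\mathcal N(z)-u_s\big)=T(z)-T(u_s)+P(z)A(z-u_s).$$

Under the hypothesis of (ii), the right-hand side is $O(\|z-u_s\|^2)$ near $u_s$. Since $0\le(I+P(z)A)^{-1}\le(I-B)^{-1}$, and $z_n\to u_s$ by (i), we obtain (ii).

Under $(A_2)$, $\mathcal N(z_{n-1})$ is a lower solution and so lies below $\overline u_k$. Thus $z_n=\max(\underline u_k,\mathcal N(z_{n-1}))$ is a lower solution. Proposition 2.2(b) gives $z_{n+1}\ge\mathcal N(z_n)\ge z_n$. Proposition 2.2(c) gives $z_n\ge\mathcal N^n(z_0)$ by induction. □

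**Remark 2.4** The vector $\eta$ does not hide a dependence on the stiffness of $\beta$. Let $v>0$ satisfy $Lv\ge0$, let $\kappa=\|L^{-1}Dv\|_v$, and suppose that $z_0\ne u_s$. We may take $m_0=\|T(z_0)-z_0\|_v\,Dv$ in (8). Since $\|T(z_0)-z_0\|_v\le2\|z_0-u_s\|_v$, part (i) becomes

$$\|z_n-u_s\|_v\le6\kappa\,q^n\|z_0-u_s\|_v.$$

So $O(1+\log\kappa+\log(1/\varepsilon))$ linear solves reduce the error by a factor $\varepsilon\in(0,1)$, with an absolute implied constant.

## 3 Worst-case examples

The first example shows that Theorem 2.1 has the right order in both $n$ and $N$.

**Proposition 3.1** *Let $N\ge2$ and $n\ge1$. There are a problem satisfying $(A_1)$ and $(A_2)$, with $L\mathbf 1\ge0$ and $\Lambda=N+\log2$, and a lower solution $z_0$, such that the unmodified iterates satisfy*

$$\|z_1-z_0\|_\infty=1,\qquad\|u_s-z_0\|_\infty\le2,\qquad\|u_s-z_n\|_\infty\ge\Big(\frac{2^{-1/N}}{\lceil n/N\rceil}\Big)^n.$$

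*Proof:* Take component indices modulo $N$, and put $\rho=2^{-1/N}$ and $c=1/\lceil n/N\rceil$. Let $D=I$, $b=0$ and $A=-B$, where $B\mathbf e_i=\rho\,\mathbf e_{i+1}$. Then $\det L=1-\rho^N=1/2$.

Start from $z_0=0$, $d_0=\mathbf e_0$ and $Q_0=0$. For $0\le k<n$ define

$$z_{k+1}=z_k+d_k,\qquad Q_{k+1}=Q_k+c\,\mathbf e_{k+1}\mathbf e_{k+1}^{\mathsf T},\qquad(I-Q_{k+1}B)d_{k+1}=(Q_{k+1}-Q_k)Bd_k.$$

Each diagonal entry is increased at most $\lceil n/N\rceil$ times, so $Q_k\le I$. By induction, $d_k\ge(c\rho)^k\mathbf e_k$. Set $t_k=(Bz_k)_{k+1}$ and

$$g_i(t)=(\mathbf e_0)_i+c\sum_{0\le k<n,\ k+1\equiv i}(t-t_k)^+.$$

These functions are convex, nondecreasing and 1-Lipschitz, so $f_i=g_i^{-1}$ satisfies $(A_1)$ and $(A_2)$.

We have $(Bz_j)_{k+1}\le t_k$ for $j\le k$, and $(Bz_j)_{k+1}>t_k$ for $j>k$. Therefore $P(z_k)=Q_k$ and $T(z_{k+1})-T(z_k)=Q_{k+1}Bd_k$. Since $T(0)=\mathbf e_0$, induction gives $T(z_k)-z_k=(I-Q_kB)d_k$ for $k\le n$.

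The $z_k$ are thus the Jacobi-Newton iterates, and $u_s-z_n\ge d_n\ge(c\rho)^n\mathbf e_n$. Finally, $0\le u_s\le(I-B)^{-1}\mathbf e_0\le2\cdot\mathbf 1$. □

For $n\ge N$, the lower bound is at least $(N/(3n))^n$. This matches the upper bound $(2\Lambda/n)^n$, valid for $n\ge\Lambda$, up to the constant inside the power.

For $n\le N$, the error is still at least $1/2$. On the same problem one can choose $m_0$ so that $\eta\le2\cdot\mathbf 1$, and the error of (25) is then at most $6q^n$. Letting $n=N\to\infty$ shows that Theorem 2.3(i) fails without the safeguard, even for concave problems.

The second example shows that no analogue of the superlinear bound (3) holds without concavity, even for $N=2$. A *query* returns $f_i$ or $g_i$ on some neighbourhood of a chosen point, and hence gives its value and all its existing derivatives there.

**Proposition 3.2** *Let $N=2$, $D=\operatorname{diag}(2,1)$, $A_{12}=A_{21}=-1$, $b=(1,0)$ and $\beta_2=0$. For every deterministic algorithm making $n$ queries, there is a continuous increasing $\beta_1$ such that $u_s\in[0,1]^2$ and the error of the output is at least $10^{-n}/3$ in the maximum norm.*

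*Proof:* We adapt the adversary argument for bisection; for related minimax questions in the concave scalar case, see [8]. The solution is $(t,t)$, where $t+\beta_1(t)=1$.

We maintain a square in the $(t,y)$ plane whose antidiagonal lies on the line $t+y=1$. The graph of $\beta_1$ passes through the other two corners, and is fixed outside the square. We begin with $[0,1]^2$, and with $\beta_1(t)=t$ outside it.

A query reveals the graph near its intersection with a line $t=\text{const}$ or $2t+y=\text{const}$. In coordinates relative to the current square, such a line misses at least one of the subsquares

$$[0.1,0.2]\times[0.8,0.9],\qquad[0.8,0.9]\times[0.1,0.2].$$

Keep one that is missed. Join its lower left and upper right corners to the corresponding corners of the old square by segments, and answer the query from the part of the graph that is now fixed.

After $n$ queries, the graph can be completed so that it crosses the antidiagonal at any interior point. The possible values of $t$ thus fill an open interval of length $10^{-n}$. □

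## 4 Conclusion

For concave nonlinearities and a nonsingular M-matrix, the Jacobi-Newton method obeys a global superlinear bound that depends only on the matrix. This gives a worst-case counterpart to the robustness with respect to stiffness observed in [3]. The method may nevertheless need $N$ iterations before it makes substantial progress.

One additional linear solve per iteration removes both this dependence on $N$ and the need for concavity. The resulting geometric rate is uniform over all nonsingular M-matrices and all maximal monotone diagonal nonlinearities. The constant we obtain is far too large to be of direct practical use, and the analysis assumes exact linear solves. Reducing the constant and allowing inexact solves are left open.
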